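\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,boxed]{algorithm2e}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}{Corollary}
\def\RR{\mathbb R}\def\QQ{\mathbb Q}\def\ZZ{\mathbb Z}\def\bA{\mathbb A}
\def\cF{\mathcal F}\def\cR{\mathcal R}\def\cP{\mathcal P}\def\cO{\mathcal O}
\def\eps{\varepsilon}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\Proj}{\operatorname{Proj}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\OPT}{\mathrm{OPT}_{\cF}}

\title{Hitting Every Range in Semi-algebraic Range Spaces of Fixed Dimension:
Approximating the Best Solution of Bounded Bit Length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
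For an infinite range space $\cF$ of bounded VC-dimension, Elbassioni showed how to hit a $(1-\delta)$-fraction of the ranges with $O(s_\cF(z^*_\cF))$ points, with a polylogarithmic dependence of the running time on $\frac1\delta$. Here $z^*_\cF$ is the fractional optimum and $s_\cF(r)$ is the size of a $\frac1r$-net. We show how to hit {\it all} the ranges when $\cF$ is semi-algebraic and its points and ranges have a fixed number of real parameters. Let $z_B$ be the fractional optimum over the points whose coordinates are algebraic numbers of degree and bit length at most $B$. Given $B$ and an $N$-bit description of $\cF$, we find a hitting set of size at most $s_\cF((1+\eps)z_B)$, using deterministic time $\poly(N,B,z_B,\frac1\eps)$ and one net computation. In this statement $z_B$ cannot be replaced by $z^*_\cF$, even for intervals on a line, but it can when the defining polynomials are linear. For such semi-algebraic spaces with the volume measure, the theorem implies Elbassioni's guarantee in the bit model. In fixed dimension it also gives logarithmic approximations, with nothing left uncovered, for covering by translates of a non-convex polyhedron and for separating nested polytopes.
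\end{abstract}

\section{Introduction}
A range space $\cF=(Q,\cR)$ is a set $Q$ of points together with a family $\cR$ of subsets of $Q$, called ranges. In the hitting set problem one looks for the fewest points that meet every range; we write $\OPT$ for their number and $z^*_\cF$ for the optimum of the linear relaxation. For finite spaces, the problem reduces to the construction of {\it $\epsilon$-nets}. If $\frac1r$-nets of size $s_\cF(r)$ can be found, then the reweighting method of Clarkson \cite{Cl93} and of Br\"onnimann and Goodrich \cite{BG95} gives a hitting set of size $s_\cF(O(\OPT))$, and Even, Rawitz and Shahar \cite{ERS05} obtain $s_\cF(z^*_\cF)$. In VC-dimension $d$ the latter is $O(dz^*_\cF\log z^*_\cF)$.

In guarding, covering and separation problems, however, both $Q$ and $\cR$ are continua. Elbassioni \cite{E17} (see also \cite{E23}) treated such spaces by keeping weights on the ranges. Given a measure on $\cR$ and an oracle that finds an approximately heaviest point, his algorithm returns $O(s_\cF(z^*_\cF))$ points that hit all but a $\delta$-fraction of the ranges, and its number of oracle calls grows only like $\log\frac1\delta$. The output need not be a hitting set, however small $\delta$ is. Keeping weights on the points does produce a hitting set, but the number of iterations then depends on the measure of the smallest cell cut out by the ranges \cite[Appendix~A]{E17}, which may be zero. For guarding polygons one can restrict the points to a fine grid \cite{EH06}, and this costs a constant factor under a general position assumption \cite{BM17}. In general no grid will do, since a range may consist of a single irrational point.

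We obtain $\delta=0$ for all {\it semi-algebraic} range spaces of fixed dimension, a class that contains every application in \cite{E17}. The method has three parts.
\begin{itemize}
\item We work with a polynomial number of {\it candidate} points. Multiplicative weight updates find either a cheap fractional solution on the candidates, or a short list of ranges that they hit poorly. The list is used to choose new candidates.
\item The candidates perform a binary search for all points of small bit length at once. If such a point keeps being missed, then it is extremely close to the zero set of a polynomial seen earlier.
\item Lattice basis reduction then gives a hypersurface with small integer coefficients that passes {\it exactly} through the point, and the search continues in one dimension less.
\end{itemize}

\paragraph{Informal main theorem.} Let $\cF$ be a semi-algebraic range space of fixed dimension and VC-dimension $d$, and let $z_B$ be the least value of a fractional hitting set whose points have algebraic coordinates of degree and bit length at most $B$. Then $O(dz_B\log z_B)$ points that hit {\it every} range can be found in expected time polynomial in $B$, $z_B$ and the length of the input. For fixed $d$ no randomness is needed.

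\medskip

The benchmark $z_B$ decreases to $z^*_\cF$ as $B$ grows. Some such benchmark is necessary: with $\delta=0$, every near-optimal solution may need exponentially many bits (Appendix~\ref{sec:lower}). On the other hand, if {\it any} algorithm prints a hitting set of size $n$ within $B$ steps, in the usual encoding of algebraic numbers, then $z_B\le n$. So we compete with all algorithms at once, at a polynomial cost in time and the usual cost of rounding.

For semi-algebraic spaces with the volume measure, our theorem implies the main theorem of \cite{E17}, with the benchmark $z^*_\cF$ (Corollary~\ref{cor:main}(i)). The fractional solution is then found deterministically in the bit model. In \cite{E17} this was achieved for art galleries, while the general implementation was randomized and used a real RAM. The theorem of \cite{E17} also applies to spaces given only by oracles; we make no claim about those.

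We give the following applications, all in fixed dimension and for inputs of length $N$.
\begin{itemize}
\item Art gallery problems: an arbitrary polyhedron can be guarded completely by $O(z_B\log B)$ points in time $\poly(B)$, for any $B\ge N$, and by $O(\OPT\log\OPT\log N)$ points in expected time $2^{O(\OPT)}\poly(N)$.
\item Covering by translates: a polyhedral region can be covered completely by $O(z^*_\cF\log(Nz^*_\cF))$ translates of a full-dimensional, possibly non-convex, polyhedron in time $\poly(N,z^*_\cF)$.
\item Polyhedral separation: two nested polytopes in $\RR^k$ can be separated completely by a polytope with $O(kz^*_\cF\log z^*_\cF)$ facets in expected polynomial time. In \cite{E17} this bound holds for partial separation, and the complete separation of \cite{BG95} loses a further factor $k$.
\end{itemize}

Section~\ref{sec:prelim} collects definitions and known tools, and Section~\ref{sec:main} states the results. Sections~\ref{sec:alg} and~\ref{sec:analysis} present and analyze the algorithm, assuming a {\it candidate oracle}. The construction of this oracle, in Section~\ref{sec:cand}, is the main new step. Section~\ref{sec:app} contains the applications.

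\section{Preliminaries}\label{sec:prelim}
\subsection{Notation}
For $P\subseteq Q$ let $\cR|_P:=\{R\cap P:R\in\cR\}$. The VC-dimension $d$ of $\cF$ is the largest size of a finite $P$ with $\cR|_P=2^P$. Norms of polynomials are norms of their coefficient vectors. Logarithms inside $O(\cdot)$ are taken to be at least $1$.

For an integer $B\ge1$, let $\bA_B$ be the set of real roots of nonzero integer polynomials of degree at most $B$ whose coefficients are at most $2^B$ in absolute value. All complex roots of such polynomials have modulus less than $\Lambda:=2^{B+1}$. Running times refer to the bit model. Polynomials are written densely, and a real algebraic number is encoded by an integer polynomial and an isolating interval. Thus every number with an encoding of at most $B$ bits lies in $\bA_B$.

For a finite set $F$ of real polynomials, we write $p\sim_Fq$ if $p$ and $q$ lie in a connected set on which each $f\in F$ has constant sign ($-$, $0$ or $+$). This is an equivalence relation.

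\subsection{Problem definition and assumptions}
We look for a small hitting set under the following assumptions.
\begin{itemize}
\item[(A1)] $Q\subseteq\RR^k$ and $\cR=\{R_y:y\in Y\}$, where $\emptyset\neq Y\subseteq\RR^\ell$ and $k,\ell$ are fixed. The sets $Q$, $Y$ and $\{(q,y):q\in R_y\}$ are given by Boolean combinations of sign conditions on integer polynomials. The input has length $N$, and the degrees are at most $D$, where $2\le D\le N$.
\item[(A2)] $\cF$ has a finite hitting set.
\end{itemize}
Neither the number of polynomials nor their degree has to be constant. We assume no convexity, closedness or general position. The exponents in $\poly(\cdot)$ depend on $k$ and $\ell$; they are large, and we do not try to reduce them.

\subsection{Tools from real algebraic geometry}
\begin{theorem}[{\cite{Co75,BPR96}; see \cite[Chapters 11, 13, 14]{BPR06}}]\label{t:rag}\leavevmode
\begin{itemize}
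\item[(a)] For a fixed total number of variables and integer coefficients, quantifiers can be eliminated from a first-order formula over $\RR$ in polynomial time. Likewise one can find in polynomial time an algebraic point for each realizable sign vector of a given set of polynomials.
\item[(b)] Let $X\subseteq\RR^n$ be nonempty and defined without quantifiers by $s$ integer polynomials of degree at most $D\ge2$ with $\tau$-bit coefficients. Then $X$ meets $\bA_B^n$ for $B=(\tau+\log s)D^{O(n)}$.
\item[(c)] Consider a formula in $s$ such polynomials, with $n$ free variables and a single block of $\ell$ quantified variables. It has a quantifier-free equivalent in $(sD)^{O(n\ell)}$ polynomials of degree $D^{O(\ell)}$ with coefficients of $(\tau+\log s)D^{O(n\ell)}$ bits. For fixed $n,\ell$ this is found in polynomial time.
\end{itemize}
\end{theorem}
By (a), sign evaluation, rounding and root finding take polynomial time whenever they involve a constant number of given algebraic numbers.

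We also need Collins' projection operator. For $p'\in\RR^{k-1}$ and $u\in\RR$, let $(p',u)_j$ be the point obtained by inserting $u$ as the $j$th coordinate.

\begin{lemma}[{\cite{Co75}; see \cite[Theorem 5.16]{BPR06}}]\label{l:collins}
Let $H$ be a finite set of real polynomials of degree at most $D$ in $k$ variables, and let $1\le j\le k$. There is a set $\Proj_j(H)$ of $\poly(|H|,D)$ polynomials of degree at most $2D^2$, in the variables other than $x_j$, with the following property. If $p'\sim_{\Proj_j(H)}q'$, then there is an increasing bijection $\phi:\RR\to\RR$ such that $(p',u)_j\sim_H(q',\phi(u))_j$ for all $u\in\RR$.
\end{lemma}
The usual formulation says that, over a connected semi-algebraic set on which $\Proj_j(H)$ has constant signs, the cylinder splits into ordered graphs of continuous functions and the bands between them, all connected and sign-invariant for $H$. The map $\phi$ matches corresponding graphs and bands. The members of $\Proj_j(H)$ are leading coefficients and principal subresultant coefficients of truncations of members of $H$ and their derivatives. Each is an explicit determinant of order at most $2D$ that involves at most {\it two} members of $H$.

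\subsection{$\epsilon$-nets and $\epsilon$-approximations}
All our measures on $Q$ have finite support. A {\it $\frac1r$-net} for a measure $\mu$ is a subset of $Q$ meeting each range with $\mu(R)\ge\mu(Q)/r$. A {\it net finder} returns such a set of size at most $s_\cF(r)$, where $s_\cF$ is non-decreasing.

\begin{theorem}[\cite{HW87,KPW92,BCM99,VC71}]\label{t:nets}
Let $\mu$ be a probability measure on a range space of VC-dimension $d$. A random sample of size $O(dr\log r)$ is a $\frac1r$-net with probability $\Omega(1)$. For fixed $d$ and an explicitly given finite space, a $\frac1r$-net of size $O(dr\log(dr))$ can be found in deterministic polynomial time. For each $\gamma\in(0,1)$ there is a multiset of $\poly(d,\frac1\gamma)$ points of which each range $R$ contains a fraction within $\gamma$ of $\mu(R)$.
\end{theorem}

Under (A1), the standard bound on the number of sign vectors \cite{BPR06} gives $|\cR|_P|\le(N|P|)^{O(\ell)}$, and hence $d=O(\log N)$. The traces can also be listed.

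\begin{lemma}\label{l:subsys}
Assume (A1). Given a finite set $P\subseteq Q$ of algebraic points, one can list $\cR|_P$, with an algebraic parameter $y\in Y$ for each member, in time polynomial in $N$ and the encoding length of $P$.
\end{lemma}
\begin{proof}
Use Theorem~\ref{t:rag}(a) to describe each set $Y_p:=\{y\in Y:p\in R_y\}$, $p\in P$, without quantifiers by integer polynomials in $y$. Then take a point for each sign vector of these polynomials and those defining $Y$, and keep the points that lie in $Y$.
\end{proof}

\subsection{The fractional problem}
A measure $\mu$ is {\it feasible} if $\mu(R)\ge1$ for all $R\in\cR$, and its {\it value} is $\mu(Q)$. Put
\[
z^*_\cF:=\inf\{\mu(Q):\mu\text{ feasible}\},\qquad
z_B:=\min\{\mu(Q):\mu\text{ feasible, with support in }\bA_B^k\},
\]
where $\min\emptyset=\infty$. The second problem is a finite linear program, in general with exponentially many variables. We have $1\le z^*_\cF\le z_B$, and $z_B\to z^*_\cF$ as $B\to\infty$. Indeed, round the masses of a feasible measure up to rationals. The positions of its atoms that keep it feasible form a nonempty semi-algebraic set defined over $\QQ$, and such a set has an algebraic point.

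\subsection{Rounding the fractional solution}\label{sec:round}
As observed in \cite{ERS05}, a $\frac1{\mu(Q)}$-net for $\mu$ hits each range with $\mu(R)\ge1$. So a feasible $\mu$ of value $z$ gives a hitting set of size at most $s_\cF(z)$. Lemma~\ref{l:subsys} lets us test a random sample, so size $O(dz\log z)$ is reached in expected polynomial time. Deterministically we get $O(dz\log(dz))$ for fixed $d$. For any $d$, the greedy algorithm \cite{Lo75} on the support $P$ of $\mu$ gives size at most $z(1+\ln|\cR|_P|)=O(z\log(N|P|))$.

\section{Solving the fractional problem -- Main result}\label{sec:main}
Throughout, $\frac1\eps\ge2$ is an integer.

\begin{theorem}\label{t:frac}
There is a deterministic algorithm that, given $\cF$ satisfying (A1), $B$, $\eps$, and a multiple $z\ge1$ of $\eps$, runs in time $\poly(N,B,z,\frac1\eps)$ and either returns a feasible measure of value $(1+\eps)z$ or correctly reports that $z_B>z$.
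\end{theorem}
The atoms of the returned measure are algebraic points of encoding length $\poly(B,D)$. They need not lie in $\bA_B^k$. If we try $z=1,1+\eps,1+2\eps,\dots$, then the first success has value at most $(1+\eps)^2z_B$. Replacing $\eps$ by $\eps/3$ and rounding, we get the following.

\begin{theorem}[Main Theorem]\label{t:main}
Let $\cF$ satisfy (A1), and let $B$ be given with $z_B<\infty$. A feasible measure of value at most $(1+\eps)z_B$ can be computed deterministically in time $\poly(N,B,z_B,\frac1\eps)$. One call to a net finder then gives a set of size at most $s_\cF((1+\eps)z_B)$ that hits every range of $\cF$.
\end{theorem}

In Section~\ref{sec:noB} we derive three guarantees that do not mention $B$.

\begin{corollary}\label{cor:main}
Let $\cF$ satisfy (A1) and (A2). Each of the following can be computed by a deterministic algorithm in the stated time, followed by one call to a net finder.
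\begin{itemize}
\item[(i)] If $Y\subseteq[0,1]^\ell$ has positive volume and $\delta\in(0,\frac12]$: a set of size at most $s_\cF((1+\eps)z^*_\cF)$ that hits $R_y$ for all $y$ outside a set of volume at most $\delta\vol(Y)$, in time $\poly(N,z^*_\cF,\frac1\eps,\log\frac1\delta)$.
\item[(ii)] If all the defining polynomials have degree one: a set of size at most $s_\cF((1+\eps)z^*_\cF)$ that hits every range, in time $\poly(N,z^*_\cF,\frac1\eps)$.
\item[(iii)] In all cases: a set of size at most $s_\cF(2\,\OPT)$ that hits every range, in time $D^{O(\OPT)}\poly(N)$.
\end{itemize}
\end{corollary}

\section{The algorithm}\label{sec:alg}
A {\it candidate oracle} in dimension $k$, with parameters $B$ and $D$, works in rounds $t=1,2,\dots$. In round $t$ it first outputs a finite set $C_t\subseteq\RR^k$. Only then does it read a finite set $F_t$ of real polynomials of degree at most $D$. A point $p$ {\it escapes} in round $t$ if no $q\in C_t$ satisfies $q\sim_{F_t}p$. Each input polynomial is presented as $\hat f(\cdot,y)$, where $\hat f$ has rational coefficients and $y$ is a tuple of real algebraic numbers, at most a fixed constant in number. Let $n_t:=t+\sum_{i<t}|F_i|$.

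\begin{theorem}\label{t:cand}
For each fixed $k$ there is a deterministic candidate oracle such that, for every input sequence:
\begin{itemize}
\item[(a)] each $p\in\bA_B^k$ escapes in at most $M=\poly(B,D)$ rounds;
\item[(b)] $|C_t|\le\poly(B,D,n_t)$, and each point of $C_t$ has encoding length $\poly(B,D)$;
\item[(c)] the first $t$ rounds take time polynomial in $B$, $D$, $t$ and the total length of $F_1,\dots,F_t$.
\end{itemize}
\end{theorem}

The bounds in (b) do not depend on the coefficients of the input polynomials. This is important because the ranges are computed from the candidates and the candidates from the ranges, so bit lengths could otherwise be multiplied in every round.

Algorithm~\ref{alg} uses this oracle, with
\[
\eta:=\eps/5,\qquad z':=(1+\eps)z,\qquad t_{\max}:=\lfloor zM/\eta\rfloor+1 .
\]

\begin{algorithm}[H]
\KwData{$\cF$, $B$, $\eps$ and $z$ as in Theorem~\ref{t:frac}.}
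\KwResult{A feasible measure of value $z'$, or the report ``$z_B>z$''.}
\For{$t=1,\dots,t_{\max}$}{
 get $C_t$ from the oracle; $P_t\gets C_t\cap Q$; $w(q)\gets1$ for all $q\in P_t$\\
 $T_t\gets\lceil z'/\eta^2\rceil\cdot\lceil\log_2(|P_t|+2)\rceil$\\
 \For{$i=1,\dots,T_t$}{
  choose $y_{t,i}$ minimizing $w(P_t\cap R_{y_{t,i}})$ from the list of Lemma~\ref{l:subsys}\\
  \lIf{$z'\cdot w(P_t\cap R_{y_{t,i}})>w(P_t)$}{\Return $\mu:=z'w/w(P_t)$}
  $w(q)\gets(1+\eta)w(q)$ for all $q\in P_t\cap R_{y_{t,i}}$
 }
 give the oracle the set $F_t$ of polynomials defining $Q$ and $R_{y_{t,1}},\dots,R_{y_{t,T_t}}$
}
\Return ``$z_B>z$''
\caption{The fractional hitting algorithm}\label{alg}
\end{algorithm}

\medskip
The inner loop is the reweighting method of \cite{Cl93,BG95}. The outer loop is a form of the double oracle method \cite{MGB03}. Assos et al.~\cite{AADDF23} analyze that method for infinite games, but their iteration bounds are exponential in the Littlestone or threshold dimension, and these are infinite already for intervals. We use instead property (a), a mistake bound in the spirit of Littlestone \cite{Li88}.

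\section{Analysis}\label{sec:analysis}
A measure returned by Algorithm~\ref{alg} has value $z'$, and it is feasible because its lightest range has mass more than $1$. The rest of Theorem~\ref{t:frac} takes three steps. We show that after a completed round each candidate lies in few of the chosen ranges. Then we deduce that part of any cheap solution must have escaped, which cannot happen often. Finally we bound the running time. For $q\in Q$, let $\deg_t(q)$ be the number of $i\le T_t$ with $q\in R_{y_{t,i}}$.

\subsection{Bounding the potential}
\begin{lemma}\label{l:pot}
If round $t$ is completed, then $\deg_t(q)\le(1-\eta)T_t/z$ for all $q\in P_t$.
\end{lemma}
\begin{proof}
Each update multiplies $w(P_t)$ by at most $1+\eta/z'$. Hence $(1+\eta)^{\deg_t(q)}\le|P_t|\,e^{\eta T_t/z'}$. Since $\ln|P_t|\le\eta^2T_t/z'$ and $\ln(1+\eta)\ge\eta/(1+\eta)$,
\[
\deg_t(q)\le\frac{(1+\eta)^2}{1+5\eta}\cdot\frac{T_t}{z}\le(1-\eta)\frac{T_t}z,
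\]
where the last step holds for $\eta\le\frac13$.
\end{proof}

\subsection{Bounding the number of rounds}
\begin{lemma}
If $z_B\le z$, then fewer than $t_{\max}$ rounds are completed.
\end{lemma}
\begin{proof}
Let $\mu^*$ be feasible, of value at most $z$, with support in $\bA_B^k$. Let $X_t$ be the set of its atoms that escape in a completed round $t$. For any other atom $p$, some $q\in C_t$ gives the same signs as $p$ to all of $F_t$. Then $q\in Q$ and $\deg_t(p)=\deg_t(q)$. By feasibility and Lemma~\ref{l:pot},
\[
T_t\le\sum_{i=1}^{T_t}\mu^*(R_{y_{t,i}})=\sum_p\mu^*(p)\deg_t(p)\le T_t\,\mu^*(X_t)+(1-\eta)T_t .
\]
So $\mu^*(X_t)\ge\eta$. By Theorem~\ref{t:cand}(a), $\sum_t\mu^*(X_t)\le Mz$. Hence at most $Mz/\eta$ rounds are completed.
\end{proof}

\subsection{Bounding the running time}
We have $|F_t|\le N(T_t+1)$, and $T_t$ depends only logarithmically on $|P_t|\le\poly(B,D,n_t)$. So $n_{t+1}\le n_t+A\log_2(2n_t)$ with $A=\poly(N,B,z,\frac1\eps)$. The last value $n$ of this sequence satisfies $n\le1+t_{\max}A\log_2(2n)$, and is therefore $\poly(N,B,z,\frac1\eps)$.

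By Theorem~\ref{t:cand}(b), all the sets $P_t$ have encoding length bounded by one polynomial in these parameters. Lemma~\ref{l:subsys} then bounds the time to find the $y_{t,i}$, and so the length of each $F_t$. The weights are powers of $1+\eta$ with exponent at most $T_t$. Theorem~\ref{t:cand}(c) bounds the time of the oracle. This proves Theorem~\ref{t:frac}, given Theorem~\ref{t:cand}.

\section{Implementation of the candidate oracle}\label{sec:cand}
\subsection{An auxiliary polynomial}
We first show that the points of $\bA_B^k$ that are very close to a real hypersurface all lie on one integer hypersurface of small description. The argument is the auxiliary polynomial method of Thue and Siegel, made algorithmic by basis reduction \cite{LLL82}. Statements of this kind underlie the determinant method \cite{BP89} and algorithms for finding integer points near curves (see \cite{BH26}). For $k=1$ a similar task is solved in \cite{KLL88}. The idea of using Diophantine approximation to drop a dimension in a search comes from Gr\"otschel, Lov\'asz and Schrijver \cite{GLS88}.

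\begin{lemma}\label{l:aux}
Fix $k\ge1$. There are integers $E,K=\poly(B,D)$, with $E\ge D$, for which the following holds. Given a nonzero real polynomial $f$ of degree at most $D$, presented as in Section~\ref{sec:alg}, one can compute a nonzero $g_f\in\ZZ[x_1,\dots,x_k]$, of degree less than $E$ in each variable and with $\|g_f\|_\infty\le2^K$, that vanishes at every $p\in\bA_B^k$ within distance $2^{-K}$ of a real zero of $f$. The time is polynomial in $B$, $D$ and the length of $f$.
\end{lemma}
\begin{proof}
Put
\[
\Delta:=B^k,\quad E:=kD(\Delta+2),\quad\nu:=E^k,\quad\Gamma:=2^{2\nu}\Lambda^{2kE},\quad X:=\Gamma^{2\Delta+5},\quad2^K:=X^{\Delta+2}.
\]
Let $W\cong\RR^\nu$ be the space of polynomials of degree less than $E$ in each variable. For $u\in W$ and $p\in\bA_B^k$ we have $|u(p)|\le\nu\Lambda^{kE}\|u\|_\infty\le\Gamma\|u\|_\infty$.

\smallskip\noindent{\it Construction.}
Scale $f$ so that $\|f\|_\infty=1$. Round its coefficients towards zero to multiples of $2^{-K}$, obtaining $\tilde f$ with $\|\tilde f\|_\infty=1$. Let $U\subseteq W$ consist of the products $\tilde f\psi$, where $\psi$ has degree less than $E-D$ in each variable. Its codimension is
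\[
r=E^k-(E-D)^k\le kDE^{k-1}=\nu/(\Delta+2).
\]
Let $\pi$ be the orthogonal projection of $W$ onto $U^\perp$. The rational matrix $A:=I+(2^K-1)\pi$ has determinant $2^{Kr}\le X^\nu$. The algorithm of \cite{LLL82} finds in polynomial time a nonzero $g\in\ZZ^\nu$ with $\|Ag\|_2\le2^{(\nu-1)/4}(\det A)^{1/\nu}\le\Gamma X$. As $\|Ag\|_2^2=\|g-\pi g\|_2^2+2^{2K}\|\pi g\|_2^2$, we get
\begin{equation}\label{e:short}
\|g\|_2\le\Gamma X\le2^K,\qquad\|\pi g\|_2\le\Gamma X2^{-K}.
\end{equation}
Set $g_f:=g$, and let $p\in\bA_B^k$ be within $2^{-K}$ of a real zero $q$ of $f$.

\smallskip\noindent{\it An upper bound on $|g(p)|$.}
The polynomial $f$ has at most $\nu$ monomials, and the values of each at $p$ and $q$ differ by at most $D(2\Lambda)^D2^{-K}$. Adding the rounding error, $|\tilde f(p)|\le2\nu D(2\Lambda)^D2^{-K}\le\Gamma2^{-K}$.

Write $g-\pi g=\tilde f\psi$. Gelfond's inequality \cite[Proposition B.7.3]{HS00} states that $\|f_1\|_\infty\|f_2\|_\infty\le e^{m}\|f_1f_2\|_\infty$, where $m$ is the sum of the partial degrees of $f_1f_2$. It gives $\|\psi\|_\infty\le e^{kE}\|g\|_2\le\Gamma^2X$. With (\ref{e:short}),
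\begin{equation}\label{e:upper}
|g(p)|\le|(\pi g)(p)|+|\tilde f(p)|\,|\psi(p)|\le(\Gamma^2+\Gamma^4)X2^{-K}\le2\Gamma^4X^{-\Delta-1}<(\Gamma^2X)^{-\Delta}.
\end{equation}

\smallskip\noindent{\it A lower bound if $g(p)\ne0$.}
Let $a_i$ be the leading coefficient of a polynomial that shows $p_i\in\bA_B$. Then $a_ip_i$ is an algebraic integer, and hence so is $\beta:=(a_1\cdots a_k)^Eg(p)$. It lies in the field $\QQ(p_1,\dots,p_k)$, which has degree at most $\Delta$. Each conjugate of $\beta$ has modulus at most $\nu\Lambda^{2kE}\|g\|_\infty\le\Gamma^2X$. If $\beta\neq0$, then its norm is a nonzero integer, so
\[
1\le|\beta|\,(\Gamma^2X)^{\Delta-1}\le\Lambda^{kE}|g(p)|\,(\Gamma^2X)^{\Delta-1}\le|g(p)|\,(\Gamma^2X)^{\Delta}.
\]
This contradicts (\ref{e:upper}). Therefore $g(p)=0$.
\end{proof}

\subsection{The construction}
We prove Theorem~\ref{t:cand} by induction on $k$. For $k=0$ the oracle outputs the only point of $\RR^0$, and nothing escapes. For $k\ge1$, take $E$ and $K$ from Lemma~\ref{l:aux}. The oracle runs $k$ oracles $\cO_1,\dots,\cO_k$ in dimension $k-1$, with parameters $B$ and $D':=2(kE)^2$. The oracle $\cO_j$ works with the coordinates other than $x_j$. Define:
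\begin{itemize}
\item $S_t$, the set consisting of $x_k-\Lambda$, $x_k+\Lambda$ and the nonzero members of $F_1\cup\dots\cup F_{t-1}$;
\item $G_t$, the set of all $g_f$ with $f\in S_t$ and of their nonzero partial derivatives of all orders;
\item $\Sigma:=\{2^i:i\in\ZZ,\ -K-3\le i\le B\}$, the set of step lengths.
\end{itemize}
In round $t$, let $C_t^j$ be the output of $\cO_j$. The set $C_t$ consists of two kinds of points.
\begin{itemize}
\item[(C1)] For each $j$, each $q'\in C_t^j$, and each $g\in G_t$ that is not identically zero on the line $\{(q',u)_j:u\in\RR\}$: all zeros of $g$ on that line.
\item[(C2)] For each $q'\in C_t^k$, each $f\in S_t$ with $f(q',\cdot)\not\equiv0$, each root $\alpha\in[-\Lambda,\Lambda]$ of $f(q',\cdot)$, and each $h\in\Sigma$: the point $\bigl(q',\,h(\lceil\alpha/h\rceil+1)\bigr)$.
\end{itemize}
For $x=(x',x_k)$, write $f^h(x):=f(x',x_k-h)$. After reading $F_t$, the oracle forms
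\[
H_t:=F_t\cup S_t\cup G_t\cup\{f^h,f^{2h}:f\in S_t,\ h\in\Sigma\}
\]
and passes $\Proj_j(H_t)$ to $\cO_j$, for each $j$. The members of $H_t$ have degree at most $kE$, so their projections have degree at most $D'$.

\subsection{Bounding the number of escapes}
Fix $p=(p',p_k)\in\bA_B^k$. Call a round {\it good} if, for every $j$, the point $p$ with its $j$th coordinate deleted does not escape from $\cO_j$. By induction, all but $k\cdot\poly(B,D')$ rounds are good.

Let $Z_t$ be the set of real roots of those polynomials $f(p',\cdot)$, $f\in S_t$, that are not identically zero. It is finite and contains $\pm\Lambda$. If $p_k\in Z_t$, put $\lambda_t:=0$. Otherwise let $(a_t,b_t)$ be the component of $\RR\setminus Z_t$ containing $p_k$, and put $\lambda_t:=b_t-a_t$. Then $2\Lambda=\lambda_1\ge\lambda_2\ge\cdots$.

\begin{lemma}\label{l:small}
If round $t$ is good and $\lambda_t\le2^{-K}$, then $p$ does not escape in round $t$.
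\end{lemma}
\begin{proof}
The point $p$ is within $2^{-K}$ of a zero of some $f\in S_t$, so $g_f(p)=0$ by Lemma~\ref{l:aux}. As $g_f\ne0$, some partial derivative of $g_f$ is nonzero at $p$; take one of least order. It has the form $\partial g/\partial x_j$, where $g\in G_t$ and $g(p)=0$. So $g$ is not identically zero on the line through $p$ in direction $x_j$.

Since the round is good, Lemma~\ref{l:collins} applies to this line and the line over some $q'\in C_t^j$. The bijection $\phi$ preserves the sign of $g\in H_t$. Hence $g$ is not identically zero on the second line, and it vanishes at $q:=(q',\phi(p_j))_j$. So $q$ is a candidate of kind (C1), and $q\sim_{H_t}p$. As $F_t\subseteq H_t$, the point $p$ does not escape.
\end{proof}

\begin{lemma}\label{l:large}
If round $t$ is good, $\lambda_t>2^{-K}$ and $\lambda_{t+1}>\frac78\lambda_t$, then $p$ does not escape in round $t$.
\end{lemma}
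\begin{proof}
Choose $h\in\Sigma$ with $\lambda_t/8<h\le\lambda_t/4$, and let $J:=[a_t+h,a_t+2h]$. The interval $(a_{t+1},b_{t+1})$ lies in $(a_t,b_t)$ and has more than $\frac78$ of its length, so it contains $J$. Each member of $F_t$ has constant sign on $\{p'\}\times(a_{t+1},b_{t+1})$. Hence
\begin{equation}\label{e:J}
(p',u)\sim_{F_t}p\qquad\text{for all }u\in J.
\end{equation}

Since the round is good, Lemma~\ref{l:collins} with $j=k$ gives a bijection $\phi$ for $p'$ and some $q'\in C_t^k$. For some $f\in S_t$ and some $i$, the number $a_t$ is the $i$th smallest real root of $f(p',\cdot)\not\equiv0$. The map $\phi$ is increasing and preserves the sign of $f$. So $f(q',\cdot)\not\equiv0$, and its $i$th root is $\alpha:=\phi(a_t)$. Also $|\alpha|\le\Lambda$, because $\phi$ fixes $\pm\Lambda$.

The $i$th roots of $f^h(p',\cdot)$ and $f^h(q',\cdot)$ are $a_t+h$ and $\alpha+h$. As $f^h\in H_t$, it follows that $\phi(a_t+h)=\alpha+h$. In the same way $\phi(a_t+2h)=\alpha+2h$. Thus $\phi(J)=[\alpha+h,\alpha+2h]$, and this interval contains $v:=h(\lceil\alpha/h\rceil+1)$. The point $(q',v)$ is a candidate of kind (C2), and by (\ref{e:J}) we have $(q',v)\sim_{H_t}(p',\phi^{-1}(v))\sim_{F_t}p$.
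\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:cand}]
(a) By Lemmas~\ref{l:small} and~\ref{l:large}, an escape in a good round forces $\lambda_t>2^{-K}$ and $\lambda_{t+1}\le\frac78\lambda_t$. This happens $O(K+B)$ times. Adding the rounds that are not good gives $M=\poly(B,D)$.

(b) The sets $S_t$, $G_t$, $H_t$ and $\Proj_j(H_t)$ have size $\poly(B,D,n_t)$. By induction so do the sets $C_t^j$, and hence so does $C_t$. Also by induction, each $q'\in C_t^j$ has encoding length $\poly(B,D)$. In (C1) the new coordinate is computed in polynomial time from $q'$ and $g$ alone, and $g$ has length $\poly(B,D)$. In (C2) the new coordinate is a dyadic rational with $O(K+B)$ bits.

(c) The determinants in $\Proj_j(H_t)$ are polynomials in a constant number of variables, so they can be expanded in polynomial time. Each involves at most two members of $H_t$. So the number of algebraic parameters of a polynomial at most doubles at each of the $k$ levels, and stays constant. The remaining operations are covered by Theorem~\ref{t:rag}(a) and Lemma~\ref{l:aux}. The input of $\cO_j$ has polynomial length, and induction bounds its running time.
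\end{proof}

\section{Applications}\label{sec:app}
\subsection{Choosing $B$: proof of Corollary~\ref{cor:main}}\label{sec:noB}
\paragraph{(i) Hitting a $(1-\delta)$-fraction.}
For $\rho=2^{-j}$, let $\cF^\rho$ be the space on $Q$ with the enlarged ranges
\[
R^\rho_y:=\bigcup\{R_{y'}:y'\in Y,\ \|y-y'\|_\infty\le\rho\},\qquad y\in Y.
\]
By Theorem~\ref{t:rag}(a) it satisfies (A1), with input length $\poly(N,j)$. Recall that $Y_p=\{y\in Y:p\in R_y\}$.

Divide $[0,1]^\ell$ into $2^{j\ell}$ closed cubes of side $\rho$. For $p\in Q$, consider the set of all $q\in Q$ such that $Y_q$ meets every cube that $Y_p$ meets. This set contains $p$. It is defined by $2^{j\ell}\poly(N,j)$ integer polynomials of degree and bit length $\poly(N,j)$. By Theorem~\ref{t:rag}(b) it contains some $q\in\bA_B^k$, with $B=\poly(N,j)$ independent of $p$. For this $q$, the relation $p\in R_y$ implies $q\in R^\rho_y$. Moving each atom of a feasible measure in this way shows that $z_B(\cF^\rho)\le z^*_\cF$. So Theorem~\ref{t:main} gives a measure $\mu$ that is feasible for $\cF^\rho$, has value at most $(1+\eps)z^*_\cF$, and has a support $P$ of size $\poly(N,j,z^*_\cF,\frac1\eps)$.

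If $\mu(R_y)<1$, then $y\in(Y_q+[-\rho,\rho]^\ell)\setminus Y_q$ for some $q\in P$. To bound the volume of this difference, thicken $Y_q$ one coordinate at a time. Quantifier elimination, with $q$ and $\rho$ free, shows that each intermediate set meets each axis-parallel line in $\poly(N)$ intervals. All these sets lie in $[-1,2]^\ell$. By Fubini's theorem the difference has volume at most $\kappa\rho$, where $\kappa=\poly(N)$.

Being semi-algebraic of positive volume, $Y$ contains a cube. The supremum of the side lengths of such cubes is a positive root of an integer polynomial of length $\poly(N)$, so $\vol(Y)\ge v_0:=2^{-\poly(N)}$. We try $j=1,2,\dots$ until $|P|\kappa2^{-j}\le\delta v_0$. This happens for some $j\le\poly(N)+O(\log\frac{z^*_\cF}{\eps\delta})$. A $\frac1{\mu(Q)}$-net for $\mu$ in the original space $\cF$ is then the required set.

\paragraph{(ii) Linear polynomials.}
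Take a feasible $\mu$ of value at most $(1+\frac\eps4)z^*_\cF$. Apply the last part of Theorem~\ref{t:nets} to $\mu/\mu(Q)$, with $\gamma=\eps/(4\mu(Q))$. We get $n=\poly(N,z^*_\cF,\frac1\eps)$ points and an integer $r$ such that every range contains at least $r$ of the points, and $n/r\le\mu(Q)/(1-\frac\eps4)\le(1+\eps)z^*_\cF$.

The $n$-tuples of points of $Q$ with this property form a nonempty set. It is defined by linear inequalities and a universal quantifier over $y$. Eliminating the $\ell$ coordinates of $y$ by the Fourier--Motzkin method, we write it as a union of solution sets of systems of strict and weak linear inequalities with $O(N)$-bit coefficients. Such a system, if solvable, has a rational solution of length $\poly(n,N)$, whatever the number of inequalities \cite[Chapter 10]{Sc86}. Giving mass $1/r$ to each point of this solution shows that $z_B\le(1+\eps)z^*_\cF$ for $B=b(N,z^*_\cF,\frac1\eps)$, where $b$ is a fixed increasing polynomial, rounded up.

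Now run Theorem~\ref{t:frac} for $z=1,1+\eps,\dots$, with $B=b(N,z,\frac1\eps)$. It succeeds for some $z\le(1+2\eps)z^*_\cF$. It remains to scale $\eps$ by a constant and round.

\paragraph{(iii) The general case.}
The hitting $n$-tuples form the set
\[
\{(p_1,\dots,p_n)\in Q^n:\ \forall y\in Y\ \ (p_1\in R_y\vee\dots\vee p_n\in R_y)\}.
\]
If it is nonempty, then by parts (c) and (b) of Theorem~\ref{t:rag} it has a point with coordinates in $\bA_{B(n)}$, where $B(n)=D^{O(n)}\poly(N)$. Run Theorem~\ref{t:frac} with $\eps=\frac12$, $z=n$ and $B=B(n)$, for $n=1,2,\dots$. It succeeds at the latest when $n=\OPT$. \qed

\subsection{Art gallery problems}
Let $H\subseteq\RR^k$ be a finite union of rational simplices, given by $N$ bits. Put $Q=Y=H$, and let $R_y$ be the set of $q$ such that the segment $qy$ lies in $H$. Hitting sets are the sets of points that guard all of $H$.

\paragraph{Related work.} Already for simple polygons the exact problem is $\exists\RR$-complete, and optimal guards may need algebraic coordinates of arbitrarily high degree \cite{AAM22}. For polygons, Efrat and Har-Peled \cite{EH06} approximate the best guard set on a given grid, and Bonnet and Miltzow \cite{BM17} relate this to $\OPT$ in general position. The next statement holds in any fixed dimension, and it compares with all guard sets of a given bit length.

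\begin{corollary}
Fix $k$. For any $B\ge N$, a set of $O(z_B\log B)$ points guarding all of $H$ can be found in deterministic time $\poly(B)$. A set of $O(\OPT\log\OPT\log N)$ such points can be found in expected time $2^{O(\OPT)}\poly(N)$.
\end{corollary}
\begin{proof}
Visibility is the condition $\forall u\in[0,1]:uq+(1-u)y\in H$. By Theorem~\ref{t:rag}(c), assumption (A1) holds with length $\poly(N)$ and constant degree. One vertex from each simplex gives a guard set, so $z_B\le N$. Apply Theorem~\ref{t:main} with greedy rounding, and Corollary~\ref{cor:main}(iii) with random sampling and $d=O(\log N)$.
\end{proof}

\subsection{Covering a polyhedral region by translates of a polyhedron}
Let $H,H_0\subseteq\RR^k$ be finite unions of rational simplices, where $H_0$ has nonempty interior. Covering $H$ by translates of $H_0$ is the hitting set problem with $Q=\RR^k$, $Y=H$ and $R_y=\{q:y-q\in H_0\}$. In \cite{E17} a $(1-\delta)$-fraction of $H$ is covered, within a constant factor, when $H_0$ is a convex polygon. We allow $H_0$ to be non-convex or disconnected. All the defining polynomials are linear, so Corollary~\ref{cor:main}(ii) with greedy rounding gives the following.

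\begin{corollary}
For fixed $k$, a set of $O(z^*_\cF\log(Nz^*_\cF))$ translates of $H_0$ covering all of $H$ can be found in deterministic time $\poly(N,z^*_\cF)$.
\end{corollary}

\subsection{Polyhedral separation in $\RR^k$}
Let $\cP_1\subseteq\cP_2\subseteq\RR^k$ be rational convex polytopes, with the origin in the interior of $\cP_1$. We want a polytope between them with few facets. Let $Q$ be the polar polytope of $\cP_1$, let $Y=\partial\cP_2$, and let $R_y=\{q\in Q:q\cdot y\ge1\}$. A finite $P\subseteq Q$ is a hitting set exactly when $\{x:q\cdot x\le1\text{ for all }q\in P\}$ lies between $\cP_1$ and $\cP_2$. Restricting to the vertices of $Q$ loses a factor $O(k)$ \cite{MS95}, which leads to the ratio $O(k^2\log\OPT)$ of \cite{BG95}. Restricting to points of polynomial bit length loses only an absolute constant.

\begin{lemma}\label{l:sep}
For fixed $k$ there is $B=\poly(N)$ with $z_B\le8z^*_\cF$.
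\end{lemma}
\begin{proof}
Let $V$ be the vertex set of the polar of $\cP_2$, so that $y\in\partial\cP_2$ if and only if $\max_{v\in V}v\cdot y=1$. Each half-space $\{q:q\cdot y\ge1\}$, $y\in Y$, meets $V$, and each closed half-space that meets $V$ contains one of these. So a measure on $Q$ is feasible if and only if it gives mass at least $1$ to every closed half-space that meets $V$.

Write $\bar x:=(x,1)$. By Cramer's rule there is a power of two $\Gamma=2^{\poly(N)}$, at least $4(k+1)$, with the following properties. Each vertex $u$ of $Q$ has $(k+1)^2\|\bar u\|\le\Gamma$. If $L$ is the linear span of $\bar u_1,\dots,\bar u_r$, for vertices $u_i$ of $Q$, then each $\bar v$ with $v\in V$ lies in $L$ or has distance more than $1/\Gamma$ from $L$. Moreover each $e\in L$ is a combination of the $\bar u_i$ with coefficients of modulus at most $\Gamma\|e\|$.

\smallskip\noindent{\it Separating scales.}
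Let $\mu$ be feasible. Write each atom as a convex combination $p=\sum_j\lambda_ju_j$ of at most $k+1$ vertices of $Q$. Let $c:=3(k+3)$ and $\theta_i:=\Gamma^{-2c^i}$. The intervals $(\theta_{i+1},\theta_i]$, $0\le i<(k+1)^2$, are disjoint. So for one of them, say $(\theta^c,\theta]$, the atoms having a coefficient in it carry mass at most $\mu(Q)/(k+1)$. Replace each such atom by its vertices, giving each of them the whole mass of the atom. The new measure $\mu_1$ is feasible and has value at most $2\mu(Q)$. Every coefficient of each of its atoms is either {\it large} (more than $\theta$) or at most $\theta^c$.

\smallskip\noindent{\it Perturbing the atoms.}
For an atom $p$ of $\mu_1$, round each large $\lambda_j$ up to a multiple $\tilde\lambda_j$ of $\theta^2$. Take independent uniform $\xi_j\in\{1,3\}$, and put
$\hat p:=\sum_j\xi_j\tilde\lambda_ju_j/\sum_j\xi_j\tilde\lambda_j$,
where the sums run over the large coefficients. This is a random rational point of $Q$ with $\poly(N)$ bits. We claim that for each affine function $h$,
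\begin{equation}\label{e:quarter}
\sum_{\lambda_j\text{ large}}(1+e_j)\lambda_jh(u_j)\ge0\ \text{ for some }|e_j|\le\theta\quad\Longrightarrow\quad\Pr[h(\hat p)\ge0]\ge\tfrac14 .
\end{equation}
Let $a_j:=\tilde\lambda_jh(u_j)$ and $a:=\max_j|a_j|$. The ratio $(1+e_j)\lambda_j/\tilde\lambda_j$ is within $2\theta\le\frac1{2(k+1)}$ of $1$, so $\sum_ja_j\ge-a/2$. Consider the sum $\sum_j(\xi_j-2)a_j$, and single out a term of modulus $a$. With probability at least $\frac14$ that term equals $a$ and the others have a nonnegative sum. In that case $\sum_j\xi_ja_j\ge0$, which proves (\ref{e:quarter}).

Let $\mu_2$ be the sum, over the atoms $p$, of $4\mu_1(p)$ times the distribution of $\hat p$. Its value is at most $8\mu(Q)$, so it suffices to show that it is feasible.

\smallskip\noindent{\it Feasibility.}
Let $h$ be affine with $h(v)\ge0$ for some $v\in V$. Let $S$ be the set of atoms $p$ of $\mu_1$ with $\Pr[h(\hat p)\ge0]<\frac14$. If $v\notin\conv S$, then some closed half-space contains $v$ and misses $S$. Then $\mu_1$ has mass at least $1$ outside $S$, and so $\mu_2(\{h\ge0\})\ge1$, as required.

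Suppose instead that $v=\sum_{i=0}^k\alpha_ip_i$ is a convex combination of points $p_i=\sum_j\lambda_{ij}u_{ij}$ of $S$. For some $\beta\in\{\theta^3,\theta^6,\dots,\theta^{3(k+2)}\}$, no $\alpha_i$ lies in $(\beta\theta^3,\beta]$. In the expansion $\bar v=\sum_{i,j}\alpha_i\lambda_{ij}\bar u_{ij}$, keep the terms with $\alpha_i>\beta$ and $\lambda_{ij}$ large. At least one term is kept. The kept coefficients exceed $\beta\theta$, and all the others are at most $\beta\theta^3$.

The sum $e$ of the other terms thus has norm at most $\Gamma\beta\theta^3\le1/\Gamma$. Hence $\bar v$, and with it $e$, lies in the span of the kept vectors. We can therefore represent $\bar v$ by the kept terms alone, changing each coefficient by at most $\Gamma^2\beta\theta^3\le\beta\theta^2$, a relative change of at most $\theta$. Apply $h$, viewed as a linear function of $\bar x$, to this representation. Since $h(v)\ge0$, some $p_i$ satisfies the hypothesis of (\ref{e:quarter}). This contradicts $p_i\in S$.
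\end{proof}

Here $d\le k+1$ and $z^*_\cF\le|V|$. So Theorem~\ref{t:main}, Lemma~\ref{l:sep} and Section~\ref{sec:round} give the following, where the constants in the size bounds do not depend on $k$.

\begin{corollary}
For fixed $k$, a polytope $\cP_3$ with $\cP_1\subseteq\cP_3\subseteq\cP_2$ and $O(kz^*_\cF\log z^*_\cF)$ facets, given by inequalities with algebraic coefficients, can be found in expected time $\poly(N)$. One with $O(kz^*_\cF\log(kz^*_\cF))$ facets can be found in deterministic time $\poly(N)$.
\end{corollary}

\appendix
\section{The benchmark $z_B$ cannot be replaced by $z^*_\cF$}\label{sec:lower}
\begin{proposition}
For each $n\ge1$ there is a space $\cF$ of intervals on the line satisfying (A1), with $k=1$, $\ell=D=2$ and $N=O(n\log n)$, such that $\OPT\le2n+1$ and every feasible measure of value less than $2n+2$ has an atom of algebraic degree $2^n$.
\end{proposition}
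\begin{proof}
The ranges, parametrized by their endpoints, are $\{2\}$, $\{6n+2\}$ and the intervals
\[
I_i(u,v):=(3(i-1)+u,\ 3i+v],\qquad1\le i\le2n,\quad u,v\in[1,2],
\]
where $v^2=u$ if $i\le n$, and $v=u^2$ if $i>n$. For $0\le i\le2n$ let $a_i:=2^{2^{-\min(i,2n-i)}}$ and $p_i:=3i+a_i$. If $u<a_{i-1}$, then $I_i(u,v)$ contains $p_{i-1}$. Otherwise $v\ge a_i$, and it contains $p_i$. So $\OPT\le2n+1$. By Eisenstein's criterion, $p_n$ has degree $2^n$.

Let $\mu$ be feasible with no atom at $p_n$. Choose $u_n\in[1,a_n)$ so that $(3n+u_n,p_n]$ has no mass, and put $u_i:=u_{i-1}^2<a_i$ for $i>n$. The $n+1$ ranges $\{p_0\}$ and $(p_{i-1},p_i]$, $i\le n$, are disjoint and lie in $(-\infty,p_n]$. The $n+1$ ranges $I_i(u_{i-1},u_i)$, $i>n$, and $\{p_{2n}\}$ are disjoint and lie in $(3n+u_n,\infty)$. The two half-lines overlap in a set of mass zero, so $\mu(Q)\ge2n+2$.
\end{proof}

Intervals admit nets of size $s_\cF(r)=\lfloor r\rfloor$, and for $\eps=\frac1{2n+2}$ we have $(1+\eps)z^*_\cF<2n+2$. So a feasible measure of value at most $(1+\eps)z^*_\cF$, and likewise a hitting set of size at most $s_\cF((1+\eps)z^*_\cF)$, needs at least $2^n$ bits in our encoding. Neither can be produced in time $\poly(N,z^*_\cF,\frac1\eps)$. The example does not exclude that $z_B=O(z^*_\cF)$ always holds for some $B=\poly(N,z^*_\cF)$. We leave this open. By Theorem~\ref{t:frac}, a purely existential proof would already give an algorithm.

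\end{document}
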